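\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\begin{document}

\begin{center}
{\bf Efficient Estimation of the Parameters of a Bifractional Brownian Motion\\
Driving a Process with Unknown Linear Multiplier}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} The solution of
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW_t^{H,K},\qquad X_0=x_0,\quad 0\le t\le 1,$$
is observed at $n$ equally spaced times. The $\beta$-H\"older multiplier $\theta$, the noise level $\epsilon$ and the parameters $H,K$ of the bifractional Brownian motion are all unknown. Put $N=n\epsilon^{1/(\beta+1-HK)}$. We prove that $H$ and $K$ can be estimated consistently, uniformly in $\theta$, if and only if $N\to\infty$. The local minimax quadratic risk for $K$ is then asymptotic to $1/(I\log N)$ with an explicit constant $I$, and we construct an estimator that attains it. The smallest error in testing between two noises with the same local behaviour is $N^{-\mathcal C+o(1)}$, again with an explicit constant. The results cover a class of self-similar Gaussian noises that also contains the sub-fractional and Riemann--Liouville processes.

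\head{Keywords:} Bifractional Brownian motion, Linear multiplier, Semiparametric efficiency, Lamperti transform, Error exponent.

\head{Mathematics Subject Classification:} Primary 62M09, Secondary 60G22, 62G20.

\section{Introduction}

Kernel estimation of a linear multiplier under small Brownian noise is treated in Kutoyants (1994). Mishra and Prakasa Rao (2011) carried the method over to fractional Brownian motion (fBm). For the bifractional Brownian motion (bifBm) of Houdr\'e and Villa (2003), Keddi et al.\ (2020) estimated the trend and Prakasa Rao (2024) the multiplier. These papers take the law of the noise as given. We ask whether, and how accurately, that law can be learned from the observations.

For fBm the efficiency theory is known (Brouste and Fukasawa (2018)), and it rests on the stationarity of the increments. For bifBm the available tools are mainly quadratic variations; see B\'egyn (2007) on estimation and Prakasa Rao (2021) on singularity. Applied to $\epsilon W^{H,K}$, they identify $HK$ and $2^{1-K}\epsilon^2$. This gives $K$ when $\epsilon$ is known exactly, as it is in B\'egyn (2007). When $\epsilon$ is unknown, which is our setting, these two numbers do not even separate bifBm from fBm. Wu and Peng (2026) use the Lamperti transform to estimate the self-similarity index, and Shokrollahi and Vahdati (2026) study its mixing properties. We know of no earlier minimax lower bound or efficient estimator for the parameter that distinguishes bifBm from fBm, even in the absence of a drift.

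We solve this problem in the presence of an unknown multiplier of smoothness $\beta$. Let $\varphi_\epsilon=\epsilon^{1/(\beta+1-HK)}$. For $\beta=k+1$ this is the bandwidth in Prakasa Rao (2024). We show that the efficient information about $K$ in $n$ observations is
$$(I+o(1))\log(n\varphi_\epsilon)$$
with an explicit $I$. The reason is that each interval $[t,2t]$ carries the same information about $K$. Times below $1/n$ are not observed, and at times above $\varphi_\epsilon$ the multiplier can imitate the difference between bifBm and fBm. All the scales in between can be used in full. We also find the exact error exponent for testing one noise against another.

Several ingredients are borrowed. The spectral densities in Section 2 are due to Lifshits and Volkova (2015). Our estimator combines the quadratic variations of Istas and Lang (1997) with the contrast of Whittle (1953), tapered as in Dahlhaus (1988). The information and the error exponent have the forms familiar for stationary Gaussian processes. Our least favourable multiplier is suggested by the decomposition of Lei and Nualart (2009). A random mean is used to conceal a variance, in another setting, by Wang et al.\ (2008). What is new is the reduction of the sampled equation, in both directions, to a stationary experiment of length $\log(n\varphi_\epsilon)$.

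\section{Bifractional Brownian Motion}

The bifBm $W^{H,K}$ is the centered Gaussian process with covariance
$$2^{-K}[(t^{2H}+u^{2H})^K-|t-u|^{2HK}].$$
It exists for $0<H<1$, $0<K<2$, $HK<1$ (Houdr\'e and Villa (2003), Bardina and Es-Sebaiy (2011)). Put
\[
\alpha=HK,\qquad \sigma=2^{(1-K)/2}\epsilon,\qquad B=2^{(K-1)/2}W^{H,K}.\tag{2.1}
\]
Then $\epsilon W^{H,K}=\sigma B$, and $(\alpha,K)$ ranges over the convex set $0<\alpha<1$, $\alpha<K<2$.

The Lamperti transform $U(\tau)=e^{-\alpha\tau}B_{e^\tau}$ is stationary. We normalize its spectral density $f$ by $EU(\tau)U(0)=(2\pi)^{-1}\int e^{i\lambda\tau}f(\lambda)d\lambda$. For standard fBm and for the process (2.1), respectively, the densities are
\[
f^0_\alpha(\lambda)=\pi^{-1}\Gamma(2\alpha+1)\sin(\pi\alpha)\cosh(\pi\lambda)\,|\Gamma(-\alpha+i\lambda)|^2,\tag{2.2}
\]
\[
f_{\alpha,K}(\lambda)=f^0_\alpha(\lambda)+\frac{K}{4\alpha\Gamma(-K)}\Big|\Gamma\Big(-\frac K2+\frac{iK\lambda}{2\alpha}\Big)\Big|^2,\tag{2.3}
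\]
where $1/\Gamma(-1)=0$. See Lifshits and Volkova (2015), Sections 4.3 and 4.4. For $K>1$ their calculation is applied to their representation (2.5).

We work in a larger class. Let $\nu=(\alpha,\kappa)$ range over an open set $\mathcal O\subset(0,1)\times\R^d$. Let $B_t=t^\alpha U(\log t)$ and $B_0=0$, where $U$ is a centered stationary Gaussian process with spectral density $f_\nu$. We call $\kappa$ the {\it shape} of the noise, and use the following conditions.

\medskip\noindent$(A_1)$ The density $f_\nu$ is even and strictly positive, and $f_\nu-f^0_\alpha$ is infinitely differentiable in $(\nu,\lambda)$. For $\nu$ in any compact set there is $c>0$ such that this difference and each of its derivatives is uniformly $O(e^{-c|\lambda|})$.

\medskip\noindent$(A_2)$ For every $\alpha$, the map $\kappa\mapsto f_{\alpha,\kappa}$ is one-to-one, and the matrix
$$I(\nu)=\frac1{4\pi}\int_\R(\nabla_\kappa\log f_\nu)(\nabla_\kappa\log f_\nu)^\top d\lambda$$
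is nonsingular.

\medskip
By Stirling's formula, $(A_1)$ implies that, locally uniformly in $\nu$,
\[
f_\nu(\lambda)\asymp(1+|\lambda|)^{-1-2\alpha},\qquad|\partial_\lambda\log f_\nu|\le C.\tag{2.4}
\]
It also implies that $\log(f_\nu/f^0_\alpha)$ and
$$w_\nu=1/f_\nu-1/f^0_\alpha$$
decay exponentially together with all their derivatives. Since $f_\nu\le Cf^0_\alpha$,
\[
E(B_t-B_u)^2\le C|t-u|^{2\alpha}.\tag{2.5}
\]
Finally,
\[
EB_tB_u=\tfrac12(t^{2\alpha}+u^{2\alpha}-|t-u|^{2\alpha})+R_\nu(t,u),\tag{2.6}
\]
where $R_\nu$ is smooth on $(0,\infty)^2$ and homogeneous of degree $2\alpha$.

\head{Lemma 2.1.} {\it The bifBm satisfies $(A_1)$ and $(A_2)$ with $\kappa=K$.}

\head{Proof:} Let $g=f_{\alpha,K}-f^0_\alpha$. Its smoothness and decay follow from (2.3) and Stirling's formula. Positivity of $f_{\alpha,K}$ is clear for $K\ge1$. For $K<1$ write $1-(1-z)^K=\sum_{j\ge1}c_jz^j$, where $c_j>0$. If $r_H$ is the Lamperti covariance of fBm with index $H$, then
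$$EU(\tau)U(0)=2^{K-1}\sum_{j\ge1}c_j\,r_H(\tau)^j(\cosh H\tau)^{K-j}.$$
For $b>0$ the Fourier transform of $(\cosh H\tau)^{-b}$ is a positive multiple of $|\Gamma(b/2+i\lambda/(2H))|^2$. By convolution, every term of the series has a continuous, strictly positive spectral density. Hence $f_{\alpha,K}>0$.

We have $g=0$ only for $K=1$, and otherwise $\log|g|\sim-\pi K|\lambda|/(2\alpha)$ as $|\lambda|\to\infty$. So $g$ determines $K$. For $K\ne1$, the asymptotics of the digamma function give $\partial_K\log|g|\sim-\pi|\lambda|/(2\alpha)$. For $K=1$,
\[
\partial_Kg=\frac{\pi\alpha}{(\alpha^2+\lambda^2)\cosh(\pi\lambda/(2\alpha))}.\tag{2.7}
\]
In both cases $I>0$. $\Box$

\medskip
There are two further standard examples. The sub-fBm of Bojdecki et al.\ (2004) has spectral density $2f^0_\alpha-f_{\alpha,2\alpha}$. The Riemann--Liouville process $\int_0^t(t-u)^{\alpha-1/2}dW_u$, with $W$ a Brownian motion, is the type II fBm of Marinucci and Robinson (1999). Its Lamperti transform is a moving average with transfer function $\mathrm{Beta}(\frac12+i\lambda,\alpha+\frac12)$, and we scale it so that $f/f^0_\alpha\to1$ at infinity. By the reflection formula, the two densities are the values at $\kappa=1$ of
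\[
f^0_\alpha\Big(1+\kappa\frac{\cos\pi\alpha}{\cosh\pi\lambda}\Big)\quad\mbox{and}\quad f^0_\alpha\Big(1-\kappa\frac{\cos^2\pi\alpha}{\cosh^2\pi\lambda}\Big).\tag{2.8}
\]
Both families satisfy $(A_1)$ and $(A_2)$ on the set where they are positive and $\alpha\ne\frac12$.

\section{Preliminaries}

Fix $x_0\ne0$, $\beta>0$ and $L>0$, and let $p=\lceil\beta\rceil$. Let $\Theta=\Theta_\beta(L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,p-1$ are bounded by $L$ and which satisfy
$$|\theta^{(p-1)}(t)-\theta^{(p-1)}(u)|\le L|t-u|^{\beta-p+1}.$$
We observe $X_{i/n}$, $0\le i\le n$, where
\[
dX_t=\theta(t)X_t\,dt+\sigma\,dB_t,\qquad X_0=x_0,\quad\theta\in\Theta,\quad0<\sigma\le2.\tag{3.1}
\]
The noiseless solution is $x_t=x_0\exp\int_0^t\theta$. Its $p$-th derivative is H\"older of order $\beta-p+1$, uniformly over $\Theta$. Put
\[
\gamma=\beta+1-\alpha,\quad\varphi=\sigma^{1/\gamma},\quad N=n\varphi,\quad\ell=\log N,\quad s=\sigma n^{-\alpha}.\tag{3.2}
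\]
Then $N\le Cn$ and $sn^{\beta+1}=N^\gamma$. For bifBm, replacing $\sigma$ by $\epsilon$ changes $\ell$ by $O(1)$.

Limits are taken as $N\to\infty$, with no other relation between $n$ and $\sigma$. Positive constants $c,C$ may change from line to line. They are uniform in $n,\sigma,\theta$ and in $\nu$ on compact sets. An event is {\it negligible} if its probability is at most $Ce^{-c\ell^2}$. We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm and $\mathbb H^r$ for the $L^2$ Sobolev space of order $r$ on $\R$.

We recall the Feldman--H\'ajek formula (Bogachev (1998), Chapter 6). Let $Q,Q'$ be Gaussian laws with the same mean. Suppose that, in coordinates in which $Q$ has covariance $\Id$, the covariance of $Q'$ is $\Id+\Delta$, where $\Delta$ is Hilbert--Schmidt with eigenvalues $\delta_j>-1$. Then the two laws are equivalent and
\[
\log\frac{dQ'}{dQ}=\frac12\sum_j\Big[\frac{\delta_j\xi_j^2}{1+\delta_j}-\log(1+\delta_j)\Big].\tag{3.3}
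\]
Here the $\xi_j$ are the coordinates along the eigenvectors, independent and standard normal under $Q$. If all the numbers $1+(1-r)\delta_j$ are positive, it follows that
\[
\log E_Q\Big(\frac{dQ'}{dQ}\Big)^r=-\frac12\sum_j[\log(1+(1-r)\delta_j)-(1-r)\log(1+\delta_j)].\tag{3.4}
\]

The first lemma compares (3.1) with an additive model when the multiplier is small.

\head{Lemma 3.1.} {\it Let $(A_1)$ hold and let $r>1$. Suppose that $\theta\in C^1[0,1]$ and $|\theta(u)|+|u\theta'(u)|\le b$, where $b$ is sufficiently small depending on $r$. Then every measurable functional $0\le\chi\le1$ satisfies}
$$E\chi(x+\sigma B)\le E\chi(X)+Cb,\qquad E\chi(x+\sigma B)\le2(E\chi(X))^{1-1/r}.$$

\head{Proof:} We have $(X-x)/\sigma=B+\mathcal RB$, where the linear map $\mathcal R$ is defined by $\mathcal Rz(u)=\int_0^u\theta\,(z+\mathcal Rz)$. Let $\mathcal B$ be the closure in $C^{\alpha/2}[0,1]$ of the smooth functions vanishing at zero. By (2.5), $B$ is a Gaussian element of $\mathcal B$.

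For $z\in\mathcal B$, Gronwall's lemma shows that $\Xi=z+\mathcal Rz$ has $C^{\alpha/2}$ norm at most $C\|z\|_{\mathcal B}$. For $0<u<u'$,
$$|\theta(u')-\theta(u)|\,|\Xi(u)|\le Cb\min\Big(1,\frac{u'-u}u\Big)u^{\alpha/2}\|z\|_{\mathcal B}\le Cb(u'-u)^{\alpha/2}\|z\|_{\mathcal B}.$$
Therefore $y=\mathcal Rz$ satisfies $y(0)=0$ and $\|y\|_{C^{1+\alpha/2}}\le Cb\|z\|_{\mathcal B}$.

Extend $y$, with a comparable norm, to a function on $[0,\infty)$ that vanishes beyond $2$. On $[k-1,k+1]$, $k\le1$, the function $e^{-\alpha\tau}y(e^\tau)$ has $C^{1+\alpha/2}$ norm at most $Cbe^{(1-\alpha)k}\|z\|_{\mathcal B}$. Since $1+\alpha/2>\alpha+1/2$, a partition of unity bounds its $\mathbb H^{\alpha+1/2}$ norm by $Cb\|z\|_{\mathcal B}$. By (2.4), $\mathbb H^{\alpha+1/2}$ is the Cameron--Martin space of $U$. Thus $\mathcal R$ maps $\mathcal B$ into the Cameron--Martin space $\mathcal H$ of $B$ on $[0,1]$, with norm at most $Cb$.

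For an orthonormal basis $(e_j)$ of $\mathcal H$,
$$\sum_j\|\mathcal Re_j\|^2_{\mathcal H}=E\|\mathcal RB\|^2_{\mathcal H}\le Cb^2.$$
The covariance of $B+\mathcal RB$ relative to that of $B$ is $(\Id+\mathcal R)(\Id+\mathcal R)^*$. So (3.4) applies to the laws $Q$ of $X$ and $Q'$ of $x+\sigma B$, with $\|\Delta\|_\HS\le Cb$. It gives $E_Q(dQ'/dQ-1)^2\le Cb^2$ and, for small $b$, $E_Q(dQ'/dQ)^r\le2$. The Cauchy--Schwarz and H\"older inequalities finish the proof. $\Box$

\medskip
The second lemma is of Szeg\H o type. A {\it window} is a family of Lipschitz functions $h:\R\to[0,1]$, indexed by $\ell$, with three properties: $h=1$ on an interval of length $\ell+O(\sqrt\ell)$, $h=0$ outside another such interval, and $\|h'\|_2=O(\ell^{-1/4})$. We identify $h$ with multiplication by $h$ on $L^2(\R)$. Let $g(D)$ be the Fourier multiplier with symbol $g$, and put $\cT(g)=h\,g(D)\,h$. Let $\mathcal G$ be the algebra of real even functions in $\mathbb H^1$.

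\head{Lemma 3.2.} {\it (a) Let $A$ be a product, in any order, of $j\ge1$ factors $h$ and at least one multiplier with symbol in $\mathcal G$. Let $g$ be the product of the symbols. Then $\|A\|_\HS=O(\sqrt\ell)$ and
$$\|A-h^jg(D)\|_\HS=O(\ell^{-1/4}),\qquad\|A-\cT(g)\|_\HS=O(\ell^{1/4}).$$
For two such products,
$$\tr A_1A_2=\frac1{2\pi}\int h^{j_1+j_2}\int g_1g_2+O(\ell^{1/4}).$$
These estimates are uniform for symbols in bounded subsets of $\mathcal G$.

(b) Let $g,g_1\in\mathcal G$, and let $A$ be self-adjoint with $\|A-\cT(g)\|_\HS=o(\sqrt\ell)$. Suppose that a fixed compact interval contains the spectrum of $A$ and the range of $g$, and that $F$ is continuous on it. Then}
$$\ell^{-1}\tr A^2F(A)\to\frac1{2\pi}\int g^2F(g),\qquad\|F(A)\cT(g_1)F(A)-\cT(F(g)^2g_1)\|_\HS=o(\sqrt\ell).$$

\head{Proof:} Let $\check g$ be the inverse Fourier transform of $g$. The commutator $[g(D),h]$ has kernel $\check g(\tau-\tau')(h(\tau')-h(\tau))$, and $\|h(\cdot+t)-h\|_2\le|t|\,\|h'\|_2$. Plancherel's identity therefore gives
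\[
\|[g(D),h]\|^2_\HS\le\frac{\|h'\|_2^2\|g'\|_2^2}{2\pi},\qquad\|k\,g(D)\|_\HS^2=\frac{\|k\|_2^2\|g\|_2^2}{2\pi}\quad(k\in L^2).\tag{3.5}
\]
All factors are bounded operators, so each exchange of adjacent factors costs $O(\ell^{-1/4})$. Also $\|h^j-h^2\|_2=O(\ell^{1/4})$. This proves the norm estimates. For the trace, replace $A_1$ by $h^{j_1}g_1(D)$ and $A_2$ by $g_2(D)h^{j_2}$, at a cost of $O(\ell^{-1/4}\sqrt\ell)$, and integrate the product of the kernels.

For polynomial $F$, part (b) follows from (a) on replacing the factors $A$ by $\cT(g)$ one at a time. For general $F$, use uniform approximation together with $\tr A^2=O(\ell)$ and $\|\cT(k)\|_\HS\le C\sqrt\ell\,\|k\|_2$. $\Box$

\section{Main Results}

Fix a compact convex set $\cP\subset\mathcal O$ with nonempty interior. The estimator is built in three steps. It uses $\beta$ and $\cP$, but none of $\theta,L,\sigma,\alpha$.

\medskip\noindent{\it Step 1: local parameters.} For a sequence $z=(z_i)$ and $k=1,2$, let $V_k(z)$ be the root mean square, over the integers $n/2\le i\le n-2p-2$, of the differences
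$$\sum_{j=0}^{p+1}(-1)^j\binom{p+1}jz_{i+jk}.$$
Let $v(\alpha)>0$ be the standard deviation of this difference when $k=1$ and $z$ is standard fBm. It is a smooth function of $\alpha$. Take $z_i=X_{i/n}$. Let $\hat\alpha$ be the point nearest to $\log_2(V_2/V_1)$ in the projection of $\cP$ on the $\alpha$-axis, and put
$$\hat s=V_1/v(\hat\alpha),\qquad\hat N=(\hat sn^{\beta+1})^{1/(\beta+1-\hat\alpha)},\qquad\hat\ell=\log\hat N.$$

\noindent{\it Step 2: removal of the trend.} Let $M=\lfloor\min(\hat N,n)/p\rfloor$. Let $\Pi$ be the polynomial of degree at most $p$ with $\Pi(i)=X_{i/n}$ for $i=0,M,\dots,pM$. Define
$$\hat U(\tau)=\hat s^{-1}e^{-\hat\alpha\tau}\big(X_{i/n}-\Pi(i)\big),\qquad i=\lfloor e^\tau\rfloor.$$

\noindent{\it Step 3: the contrast.} Let $h_\ell$ be the window that equals one on $[2\sqrt\ell,\ell-2\sqrt\ell]$, vanishes outside $[\sqrt\ell,\ell-\sqrt\ell]$, and is linear in between. Put $m_\ell=\int h_\ell^2$ and, for $\nu'=(\alpha',\kappa')$,
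\[
\hat\Lambda(\nu')=\frac1{4\pi}\int\log\frac{f_{\nu'}}{f^0_{\alpha'}}\,d\lambda+\frac1{2m_{\hat\ell}}\big\langle h_{\hat\ell}\hat U,\,w_{\nu'}(D)h_{\hat\ell}\hat U\big\rangle.\tag{4.1}
\]
Let $\hat\kappa$ be a measurable minimizer of $\hat\Lambda(\hat\alpha,\kappa')$ subject to $(\hat\alpha,\kappa')\in\cP$. Whenever a step is undefined, the estimators are given fixed default values.

\medskip
A loss $\mathcal L\ge0$ on $\R^d$ is {\it bowl-shaped} if its sublevel sets are closed, convex and symmetric.

\head{Theorem 4.1:} {\it Suppose that $(A_1)$ and $(A_2)$ hold.

(a) As $N\to\infty$,
$$\sqrt{\log N}\,(\hat\kappa-\kappa)\ \Rightarrow\ \mathcal N(0,I(\nu)^{-1}),$$
with convergence of all moments. The convergence is uniform in $\theta\in\Theta$, in $n$ and $\sigma$, and in $\nu$ on compact subsets of the interior of $\cP$.

(b) Fix $\nu_0=(\alpha,\kappa_0)\in\mathcal O$ and a sequence of pairs $(n,\sigma)$ with $N\to\infty$. Let $\tilde\kappa$ be any estimators, which may depend on the true $\alpha$ and $\sigma$. Then, for every bowl-shaped loss,}
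\[
\lim_{a\to\infty}\liminf_{N\to\infty}\sup_{|\kappa-\kappa_0|\le a/\sqrt\ell}\ \sup_{\theta\in\Theta}E_{\theta,\kappa}\mathcal L\big(\sqrt\ell(\tilde\kappa-\kappa)\big)\ge\int\mathcal L\,d\mathcal N(0,I(\nu_0)^{-1}).\tag{4.2}
\]

Thus, at interior points of $\cP$, the estimator $\hat\kappa$ attains (4.2) for all continuous bowl-shaped losses of polynomial growth.

Next let $\nu_j=(\alpha,\kappa_j)\in\cP$, $j=0,1$, have different spectral densities $f_0,f_1$. Define
$$\mathcal E(n,\sigma)=\inf_\chi\Big[\sup_{\theta\in\Theta}E_{\theta,\kappa_0}\chi+\sup_{\theta\in\Theta}E_{\theta,\kappa_1}(1-\chi)\Big].$$
The infimum is over all tests $0\le\chi\le1$, which may depend on $\alpha$ and $\sigma$. Put
$$\Psi(r)=\frac1{4\pi}\int_\R\log\frac{rf_0+(1-r)f_1}{f_0^{\,r}f_1^{\,1-r}}\,d\lambda,\qquad\mathcal C=\max_{0\le r\le1}\Psi(r)>0.$$

\head{Theorem 4.2:} {\it Suppose that $(A_1)$ holds. Then, as $N\to\infty$,
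$$\mathcal E(n,\sigma)=N^{-\mathcal C+o(1)}.$$
The test that selects the $\kappa_j$ with the smaller value of $\hat\Lambda(\hat\alpha,\kappa_j)$ attains this exponent without knowledge of $\alpha$ or $\sigma$.}

\head{Theorem 4.3:} {\it Suppose that $(A_1)$ and $(A_2)$ hold. Fix $\alpha$ in the projection of the interior of $\cP$, and a sequence $\sigma_n\in(0,2]$. There are estimators of $\kappa$ that are consistent at every interior point $(\alpha,\kappa)$ of $\cP$, uniformly in $\theta\in\Theta$, if and only if $\sigma_nn^{\beta+1-\alpha}\to\infty$.}

\head{Remarks:} (1) For bifBm the optimal asymptotic variance for $K$ is $1/(I\log N)$, with $I$ computed from (2.3). By Lemma 5.1 below, $\hat H=\hat\alpha/\hat K$ has asymptotic variance $H^2/(K^2I\log N)$. This is optimal by (4.2) with $\kappa=H$. At Brownian motion, (2.7) gives $\partial_K\log f=\pi/(2\cosh\pi\lambda)$ and $I=1/8$. The optimal variance for $K$ there is $8/\log N$.

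(2) When $\sigma=1$, the lower bounds in Theorems 4.1 and 4.2 use only $\theta=0$. Both theorems therefore hold, with $N=\hat N=n$, for a directly observed sample $B_1,\dots,B_n$ of unknown scale.

(3) For fBm against the Riemann--Liouville process, use (2.8) and $\int_\R\log(1-z^2/\cosh^2\pi\lambda)\,d\lambda=-\frac2\pi\arcsin^2z$. This gives
$$\mathcal C=\frac1{2\pi^2}\max_{0\le t\le1}\Big[t\pi^2(\alpha-\tfrac12)^2-\arcsin^2(\sqrt t\cos\pi\alpha)\Big].$$

(4) Theorem 4.1(a) and the upper bound in Theorem 4.2 hold, with the same proofs, for any drift $S(t,X_t)$ that is uniformly Lipschitz in the state and whose noiseless solution has the smoothness stated after (3.1).

\section{Proofs of Theorems}

Throughout this section $(A_1)$ holds. The process $\bar B_t=n^\alpha B_{t/n}$ has the law of $B$, and $U$ now denotes its Lamperti transform. The first lemma shows that the data reveal $U$ on almost all of $[0,\ell]$.

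\head{Lemma 5.1.} {\it For $\nu\in\cP$ and large $N$, outside a negligible event, we have $\sup_{[0,\ell]}|U|\le\ell$ and}
\[
|\hat\alpha-\alpha|+|\hat s/s-1|+|\hat\ell-\ell|\le N^{-c},\qquad\|h_{\hat\ell}\hat U-h_\ell U\|_2\le e^{-c\sqrt\ell}.\tag{5.1}
\]

\head{Proof:} We first show that the following hold outside a negligible event:
\begin{itemize}
\item[(i)] $\sup_{u\le t}|\bar B_u|\le\ell t^\alpha$ for $1\le t\le2N$ and for $t=n$;
\item[(ii)] $|\bar B_t-\bar B_{\lfloor t\rfloor}|\le\ell$ for $t\le2N$;
\item[(iii)] $|V_k(\bar B)-v(\alpha)k^\alpha|\le\ell n^{-1/2}$ for $k=1,2$.
\end{itemize}
By (2.5) and the inequalities of Dudley and Borell, the oscillation of $\bar B$ on a unit interval has a uniformly sub-Gaussian tail. Self-similarity and a union bound over $O(\ell)$ dyadic values of $t$ give (i). A union bound over $O(e^\ell)$ unit intervals gives (ii).

For (iii), apply (2.6) to the differences that enter $V_k$. The fBm part of their covariance matrix has diagonal entries $v(\alpha)^2k^{2\alpha}$, and its $(i,j)$ entry is $O((1+|i-j|)^{2\alpha-2p-2})$. The part due to $R_\nu$ has entries $O(n^{2\alpha-2p-2})=O(n^{-2})$. Hence the matrix has bounded operator norm, and $EV_k(\bar B)^2=v(\alpha)^2k^{2\alpha}+O(n^{-2})$. So $V_k(\bar B)$ is a $Cn^{-1/2}$-Lipschitz function of a standard normal vector, and Gaussian concentration gives (iii).

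The rest of the proof is deterministic given (i)--(iii). The bound on $U$ follows from (i). For $0\le t\le n$ write
$$(X_{t/n}-x_0)/s=y_t+\bar B_t+\rho_t,\qquad y_t=(x_{t/n}-x_0)/s.$$
The H\"older constant of $y^{(p)}$ is at most $Cn^{-\beta-1}/s=CN^{-\gamma}$. Also $\rho_0=0$ and $|\rho'_t|\le Ln^{-1}|\bar B_t+\rho_t|$. Gronwall's lemma gives
\[
|\rho'_t|\le Cn^{-1}\sup_{u\le t}|\bar B_u|.\tag{5.2}
\]
Thus $V_k(y)\le CN^{-\gamma}$ and $V_k(\rho)\le C\ell n^{\alpha-1}$. Since $V_k$ is a seminorm, its value on the data is $s\,(v(\alpha)k^\alpha+O(N^{-c}))$. This proves the bounds for $\hat\alpha$ and $\hat s$. The bound for $\hat\ell$ follows from
$$\hat\ell=\frac{\gamma\ell+\log(\hat s/s)}{\gamma+\alpha-\hat\alpha}.$$
In particular, $cN\le pM\le\min(2N,n)$.

Let $P$ be the Taylor polynomial of $y$ of degree $p$ at zero, and let $\zeta=y-P+\rho$. By (5.2) and $\gamma>1-\alpha$, for $1\le t\le\min(2N,n)$,
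$$|\zeta_t|\le Ct^\alpha\big[(t/N)^\gamma+\ell t/n\big]\le C\ell t^\alpha(t/N)^{1-\alpha}.$$
Interpolation reproduces polynomials of degree $p$. Therefore
$$(X_{i/n}-\Pi(i))/s=\bar B_i+\zeta_i-\Pi_1(i),$$
where $\Pi_1$ interpolates $\bar B+\zeta$ at $0,M,\dots,pM$. This polynomial vanishes at zero and is $O(\ell N^\alpha)$ at the other nodes. So $|\Pi_1(t)|\le C\ell N^\alpha t/N$ on $[0,M]$. With (ii) we obtain, for $0\le\tau\le\log M$ and $i=\lfloor e^\tau\rfloor$,
$$\big|s^{-1}e^{-\alpha\tau}(X_{i/n}-\Pi(i))-U(\tau)\big|\le C\ell\big(e^{-\alpha\tau}+e^{-(1-\alpha)(\ell-\tau)}\big).$$
The support of $h_{\hat\ell}$ lies in $[\sqrt\ell-1,\ell-\sqrt\ell+1]\subset[0,\log M]$, and there the right side is at most $e^{-c\sqrt\ell}$. Replacing $(\alpha,s)$ by $(\hat\alpha,\hat s)$ introduces a factor $1+O(\ell N^{-c})$. Finally $\|h_{\hat\ell}-h_\ell\|_\infty\le CN^{-c}$, and (5.1) follows. $\Box$

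\medskip
We now construct the comparison experiment for the lower bounds. {\it In this construction and in Lemma 5.2, $\ell$ is any large number with $\ell\ge\log N$.}

Fix $\alpha$ and a compact set of shapes, and write $f_\kappa=f_{\alpha,\kappa}$. By $(A_1)$ we can choose $f^*=f^0_\alpha+C/\cosh(c\lambda)$ so that $q_\kappa=f^*-f_\kappa\ge0$ for all these shapes. The function $f^*$ satisfies (2.4). The function $a_\kappa=q_\kappa/f^*$ belongs to $\mathcal G$, and $0\le a_\kappa\le1-c$.

Choose a smooth $\omega:\R\to[0,\pi/2]$ that equals $\pi/2$ on $[0,\ell+\sqrt\ell]$, vanishes outside $[-\sqrt\ell,\ell+2\sqrt\ell]$, and has $\omega^{(j)}=O(\ell^{-j/2})$. Put $h=\sin\omega$ and $\eta=\cos\omega$. Then $h$ is a window, and it is the one used to define $\cT$ in the lower bounds.

Let $U$ and $Z$ be independent centered stationary Gaussian processes with spectral densities $f_\kappa$ and $q_\kappa$. Let $Q_\kappa$ be the law of $U+\eta Z$ on $\R$. It depends on $\ell$, but not on $n$ or $\sigma$. From a path of this process form the artificial data
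\[
X^*_0=x_0,\qquad X^*_{i/n}=x_0+s\,i^\alpha(U+\eta Z)(\log i),\quad1\le i\le n.\tag{5.3}
\]
The map from the path to $X^*$ does not involve $\kappa$. Where $\eta=1$, the process $Z$ completes the spectral density to $f^*$ and so conceals $\kappa$. Part (b) below shows that an admissible multiplier can produce this term.

\head{Lemma 5.2.} {\it The following hold uniformly in $\kappa$.

(a) Relative to the stationary law with spectral density $f^*$, the covariance of $Q_\kappa$ is $\Id-A_\kappa$, where $A_\kappa\le(1-c)\Id$ and $\|A_\kappa-\cT(a_\kappa)\|_\HS=O(\ell^{-1/4})$.

(b) Let $r>1$. For large $\ell$, all $(n,\sigma)$ with $\log N\le\ell$, and every statistic $0\le\chi\le1$,}
\[
E_{Q_\kappa}\chi(X^*)\le\sup_{\theta\in\Theta}E_{\theta,\kappa}\chi+e^{-c\sqrt\ell},\tag{5.4}
\]
\[
E_{Q_\kappa}\chi(X^*)\le2\big(\sup_{\theta\in\Theta}E_{\theta,\kappa}\chi\big)^{1-1/r}+Ce^{-c\ell^2}.\tag{5.5}
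\]

\head{Proof of (a):} We omit $\kappa$. The covariance operator of $U+\eta Z$ is $f(D)+\eta q(D)\eta$. Multiplying on both sides by $f^*(D)^{-1/2}$ gives
$$A=a(D)-SS^*,\qquad S=f^*(D)^{-1/2}\,\eta\,q^{1/2}(D).$$
The function $k=\eta-1$ is smooth and compactly supported; let $\hat k$ be its Fourier transform. In Fourier variables, $S-\eta a^{1/2}(D)$ has kernel
$$\frac1{2\pi}\hat k(\lambda-\mu)\Big[\Big(\frac{f^*(\mu)}{f^*(\lambda)}\Big)^{1/2}-1\Big]a(\mu)^{1/2}.$$
By (2.4), the bracket is bounded in modulus by $C(|\lambda-\mu|+|\lambda-\mu|^2)$. Hence
$$\|S-\eta a^{1/2}(D)\|_\HS\le C(\|\eta'\|_2+\|\eta''\|_2)\|a\|_1^{1/2}=O(\ell^{-1/4}).$$
So $S$ is bounded, $A\le a(D)$, and $A$ differs from $a(D)-\eta a(D)\eta$ by $O(\ell^{-1/4})$ in Hilbert--Schmidt norm. Since $\eta^2+h^2=1$,
$$a(D)-\eta a(D)\eta-\cT(a)=\eta[\eta,a(D)]+h[h,a(D)].$$
The commutator bound (3.5) applies to $\eta$ as well as to $h$. This proves (a).

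\head{Proof of (b):} The artificial data are the values at $u=i/n$ of $x_u+\sigma B_u$, where $B$ has shape $\kappa$, is independent of $Z$, and
$$x_u=x_0+\sigma u^\alpha(\eta Z)(\log nu)\,1_{\{u\ge1/n\}}.$$
Put $\bar\varphi=e^\ell/n$, so that $\sigma\le\bar\varphi^{\,\gamma}$. Since $q_\kappa$ decays exponentially, $Z$ has smooth paths. The function $x$ is smooth and equals $x_0$ for $u\le\bar\varphi e^{\sqrt\ell}$.

Apply Borell's inequality on successive unit intervals and sum the probabilities. Outside a negligible event,
$$\max_{j\le p+1}|Z^{(j)}(\tau)|\le\ell e^{\gamma(\tau-\ell)/2}\quad\mbox{for all }\tau\ge\ell.$$
At $\tau=\log nu$ we have $e^{\tau-\ell}=u/\bar\varphi$. Hence, for $0\le j\le p+1$,
$$|(x-x_0)^{(j)}(u)|\le C\ell\,u^{\beta+1-j}(\bar\varphi/u)^{\gamma/2}1_{\{u\ge\bar\varphi e^{\sqrt\ell}\}}\le b\,u^{\beta+1-j},\qquad b=C\ell e^{-\gamma\sqrt\ell/2}.$$
For large $\ell$ we have $|x|\ge|x_0|/2$ on $[0,1]$, and we may define $\theta=x'/x$. By Leibniz's rule,
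\[
|\theta^{(j)}(u)|\le Cb\,u^{\beta-j},\qquad0\le j\le p.\tag{5.6}
\]
Let $u<u'$. If $u'-u\le u$, integrate (5.6) with $j=p$. Otherwise use (5.6) with $j=p-1$ at both points. In either case
$$|\theta^{(p-1)}(u')-\theta^{(p-1)}(u)|\le Cb(u'-u)^{\beta-p+1}.$$
Thus $\theta\in\Theta$ for large $\ell$, its noiseless solution is $x$, and $|\theta|+|u\theta'|\le Cb$. Apply Lemma 3.1 conditionally on $Z$ and integrate over $Z$. This gives (5.4) and (5.5). $\Box$

\medskip
By part (a), the covariance of $Q_{\kappa'}$ relative to $Q_\kappa$ is $\Id+\Delta$, where
\[
\Delta=(\Id-A_\kappa)^{-1/2}(A_\kappa-A_{\kappa'})(\Id-A_\kappa)^{-1/2}.\tag{5.7}
\]
The spectrum of $\Delta$ stays in a compact subset of $(-1,\infty)$. Note also that
\[
1-a_\kappa=f_\kappa/f^*,\qquad a_\kappa-a_{\kappa'}=(f_{\kappa'}-f_\kappa)/f^*.\tag{5.8}
\]

\head{Proof of Theorem 4.1:} (a) Let $\cP'\subset\mathcal O$ be a compact convex neighbourhood of $\cP$. Define $\Lambda$ by (4.1) with $U,\ell$ in place of $\hat U,\hat\ell$. By Lemma 5.1, outside a negligible event,
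\[
|\nabla^j_{\kappa'}\hat\Lambda(\hat\alpha,\kappa')-\nabla^j_{\kappa'}\Lambda(\alpha,\kappa')|\le e^{-c\sqrt\ell},\qquad j=0,1,2,\tag{5.9}
\]
whenever $(\hat\alpha,\kappa')$ or $(\alpha,\kappa')$ lies in $\cP$.

Represent $U$ as $f_\nu^{1/2}(D)\xi$ with a white noise $\xi$. For $w\in\mathcal G$,
\[
\langle h_\ell U,w(D)h_\ell U\rangle=\langle\xi,J_w\xi\rangle,\qquad J_w=f_\nu^{1/2}(D)\,h_\ell\,w(D)\,h_\ell\,f_\nu^{1/2}(D).\tag{5.10}
\]
By (2.4), $f_\nu^{1/2}\in\mathcal G$. The operator $J_w$ is of trace class and has bounded operator norm. By Lemma 3.2(a), the mean and variance of (5.10) are
\[
\tr J_w=\frac{m_\ell}{2\pi}\int wf_\nu+O(\ell^{1/4}),\qquad2\tr J_w^2=\frac\ell\pi\int w^2f_\nu^2+O(\sqrt\ell).\tag{5.11}
\]
Put
$$\Lambda_\infty(\nu')=\frac1{4\pi}\int\Big[\log\frac{f_{\nu'}}{f^0_{\alpha'}}+w_{\nu'}f_\nu\Big]d\lambda.$$
The $L^q$ norms of a Gaussian quadratic form are comparable for all finite $q$. So (5.11) shows that every derivative of $\Lambda-\Lambda_\infty$ has $L^q$ norm $O(\ell^{-1/2})$ at each point of $\cP'$, uniformly. By Sobolev's embedding, its supremum over $\cP'$ obeys the same bound.

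With $z=f_\nu/f_{\alpha,\kappa'}$, condition $(A_2)$ and compactness give
$$\Lambda_\infty(\alpha,\kappa')-\Lambda_\infty(\alpha,\kappa)=\frac1{4\pi}\int(z-1-\log z)\,d\lambda\ge c|\kappa'-\kappa|^2$$
on $\cP'$. The Hessian at $\kappa'=\kappa$ is $I(\nu)$. On the event of Lemma 5.1, $(\hat\alpha,\kappa)$ is an interior point of $\cP$, so $\hat\Lambda(\hat\alpha,\hat\kappa)\le\hat\Lambda(\hat\alpha,\kappa)$. By the mean value theorem,
$$c|\hat\kappa-\kappa|\le\sup_{\kappa':(\hat\alpha,\kappa')\in\cP}|\nabla_{\kappa'}\hat\Lambda(\hat\alpha,\kappa')-\nabla_{\kappa'}\Lambda_\infty(\alpha,\kappa')|.$$
On the negligible complement, $\hat\kappa$ is bounded. Hence all moments of $\sqrt\ell(\hat\kappa-\kappa)$ are bounded. With probability tending to one the minimizer is interior, and Taylor's formula gives
$$\sqrt\ell(\hat\kappa-\kappa)=-I(\nu)^{-1}\sqrt\ell\,\nabla_\kappa\Lambda(\nu)+o_P(1).$$
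Apply (5.11) with $w=-u^\top\nabla_\kappa f_\nu/f_\nu^2$, $u\in\R^d$. The variable $\sqrt\ell\,u^\top\nabla_\kappa\Lambda(\nu)$ has mean $O(\ell^{-1/4})$ and variance $u^\top I(\nu)u+o(1)$. After centering, it is a sum of independent variables $\xi_j^2-1$ with coefficients $O(\ell^{-1/2})$. Lyapunov's theorem gives its asymptotic normality. The argument applies along every sequence of admissible $(n,\sigma,\theta,\nu)$ with $\nu$ convergent, which proves the uniformity.

(b) Use the comparison experiment with $\ell=\log N$. In (5.7) take $\kappa=\kappa_0$ and $\kappa'=\kappa_0+u/\sqrt\ell$. By (5.8), $\sqrt\ell(a_{\kappa_0}-a_{\kappa'})\to u^\top\nabla_\kappa f_{\nu_0}/f^*$ in $L^2$. Lemma 5.2(a) and Lemma 3.2(b), with $F(z)=(1-z)^{-1/2}$, give
$$\|\Delta-\ell^{-1/2}\cT(u^\top\nabla_\kappa\log f_{\nu_0})\|_\HS\to0.$$
In particular $\|\Delta\|\to0$ and $\|\Delta\|_\HS^2\to2u^\top I(\nu_0)u$. By (3.3), under $Q_{\kappa_0}$,
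\begin{align*}
\log\frac{dQ_{\kappa'}}{dQ_{\kappa_0}}&=\frac12\sum_j\delta_j(\xi_j^2-1)-\frac14\sum_j\delta_j^2+o_P(1)\\
&=u^\top Y_\ell-\frac12u^\top I(\nu_0)u+o_P(1).
\end{align*}
Here the $i$-th component of $Y_\ell$ is the centered quadratic form of $\frac12\ell^{-1/2}\cT(\partial_{\kappa_i}\log f_{\nu_0})$ in the white noise of $Q_{\kappa_0}$. It does not depend on $u$. As in (a), $Y_\ell\Rightarrow\mathcal N(0,I(\nu_0))$.

Thus $(Q_\kappa)$ is locally asymptotically normal. The H\'ajek--Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that every sequence of estimators in such a family obeys the bound (4.2), with expectations under $Q_\kappa$. Apply it to $\tilde\kappa(X^*)$. For bounded $\mathcal L$, (5.4) transfers the bound to the model (3.1). The general case follows by truncating $\mathcal L$ and using monotone convergence. $\Box$

\head{Proof of Theorem 4.2:} The function $\Psi$ is smooth and strictly concave, and it vanishes at $0$ and $1$. Its maximum is attained at some $r_*\in(0,1)$ with $\Psi'(r_*)=0$.

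{\it Upper bound.} Let $S=m_\ell[\Lambda(\nu_0)-\Lambda(\nu_1)]$. Under $\nu_0$, by (5.10),
$$S=\frac{m_\ell}{4\pi}\int\log\frac{f_0}{f_1}+\frac12\langle\xi,J_w\xi\rangle,\qquad w=\frac1{f_0}-\frac1{f_1}.$$
Let $g=wf_0=1-f_0/f_1$, so that $\sup g<1$. By Lemma 3.2(a), both $J_w$ and $h_\ell g(D)h_\ell$ are within $O(\ell^{-1/4})$ of $h_\ell^2g(D)$. Hence $J_w\le(1-c)\Id$ for large $\ell$. Write $-\log(1-r_*z)=r_*z+z^2F(z)$. Then (5.11) and Lemma 3.2(b) give
$$\log Ee^{r_*S}=\frac{r_*m_\ell}{4\pi}\int\log\frac{f_0}{f_1}-\frac12\tr\log(\Id-r_*J_w)=-\mathcal C\ell+o(\ell).$$
By (5.9), outside a negligible event the test can select $\kappa_1$ only if $S\ge-1$. Markov's inequality bounds the error probability by $e^{-\mathcal C\ell+o(\ell)}$, uniformly in $\theta$. The argument under $\nu_1$ is symmetric.

{\it Lower bound.} Let $S'=\log(dQ_{\kappa_1}/dQ_{\kappa_0})$. By (5.7), (5.8) and Lemmas 5.2(a) and 3.2(b), we have $\|\Delta-\cT(f_1/f_0-1)\|_\HS=o(\sqrt\ell)$. A second application of Lemma 3.2(b), now to (3.4), gives
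$$\ell^{-1}\log E_{Q_{\kappa_0}}e^{rS'}\to-\Psi(r),\qquad0\le r\le1.$$
We follow the change of measure of Chernoff (1952). Let $Q_*$ be the probability measure proportional to $e^{r_*S'}Q_{\kappa_0}$. For $\delta>0$ and small $t>0$,
$$Q_*(\pm S'>\delta\ell)\le\exp\{\ell[-t\delta+\Psi(r_*)-\Psi(r_*\pm t)]+o(\ell)\}\to0,$$
because $\Psi'(r_*)=0$. Moreover,
$$\int\min(dQ_{\kappa_0},dQ_{\kappa_1})\ge e^{-\delta\ell}\,Q_*(|S'|\le\delta\ell)\,E_{Q_{\kappa_0}}e^{r_*S'}.$$
Since $\delta$ is arbitrary, the two errors of any test between $Q_{\kappa_0}$ and $Q_{\kappa_1}$ add up to at least $e^{-\mathcal C\ell-o(\ell)}$. Apply this to tests based on $X^*$ and use (5.5). For every $r>1$ and large $\ell$,
\[
e^{-\mathcal C\ell-o(\ell)}\le4\,\mathcal E(n,\sigma)^{1-1/r}+Ce^{-c\ell^2}\qquad\mbox{whenever }\log N\le\ell.\tag{5.12}
\]
The term $o(\ell)$ does not depend on $n$ or $\sigma$. Take $\ell=\log N\to\infty$ and then let $r\to\infty$. $\Box$

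\head{Proof of Theorem 4.3:} Since $\sigma_nn^\gamma=N^\gamma$, the condition says that $N\to\infty$. It is sufficient by Theorem 4.1(a).

If it fails, then $N$ is bounded along a subsequence. Choose distinct interior points $(\alpha,\kappa_0)$ and $(\alpha,\kappa_1)$ of $\cP$. In (5.12) take $r=2$ and a fixed $\ell$ that exceeds $\log N$ along the subsequence. Take it so large that the last term is less than half of the left side. Then $\mathcal E(n,\sigma_n)$ is bounded away from zero along the subsequence. Estimators consistent at both points, uniformly in $\theta$, would give tests with $\mathcal E(n,\sigma_n)\to0$. Hence no such estimators exist. $\Box$

\section{Estimator for the Multiplier $\theta(\cdot)$}

The slow rate for the shape does not affect the kernel estimator of the multiplier. Step 1 supplies everything that this estimator needs.

Let $G$ be a $C^1$ kernel with compact support such that $\int G=1$ and $\int u^jG(u)du=0$ for $1\le j\le p-1$. Let $\bar X$ be the continuous function that interpolates the data by a polynomial of degree at most $p$ on each block $[jp/n,(j+1)p/n]\subset[0,1]$. Put $\hat\varphi=\hat N/n$ and
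$$\hat\theta(t)=\frac1{\hat\varphi\bar X_t}\int G\Big(\frac{u-t}{\hat\varphi}\Big)d\bar X_u.$$
This is the estimator of Prakasa Rao (2024), computed from discrete data with an estimated bandwidth.

\head{Theorem 6.1:} {\it Let $(A_1)$ hold, and fix $\nu\in\cP$, $\theta\in\Theta$ and $0<t<1$. If $\sigma\to0$ and $N\to\infty$, then
$$\varphi^{-\beta}x_t(\hat\theta(t)-\theta(t))-b_\varphi\ \Rightarrow\ \mathcal N\Big(0,-\frac12\iint G'(u)G'(v)|u-v|^{2\alpha}du\,dv\Big),$$
where $b_\varphi=\varphi^{-\beta}\int G(v)(x'_{t+\varphi v}-x'_t)dv=O(1)$.}

\head{Proof:} Let $P$ be the Taylor polynomial of degree $p$ of $u\mapsto x_u-x_t$ at $t$, and put
$$\zeta(v)=\varphi^{-\beta-1}\big(X_{t+\varphi v}-X_t-P(t+\varphi v)\big).$$
Gronwall's lemma gives $\sup|X-x|=O_P(\sigma)$. Hence, uniformly on compact sets,
$$\zeta(v)=\zeta_1(v)+\varphi^{-\alpha}(B_{t+\varphi v}-B_t)+O_P(\varphi^{1-\alpha}).$$
Here $\zeta_1$ is the rescaled Taylor remainder of $x$. It is locally bounded together with its derivative, uniformly in $\varphi$, and $-\int G'\zeta_1=b_\varphi$. The second term is tight by (2.5). It converges in law to a two-sided standard fBm, because $R_\nu$ contributes only $O(\varphi^{2-2\alpha})$ to its covariance.

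Interpolation reproduces $X_t+P$ and acts on $\zeta$ with mesh $1/N$. By tightness it changes $\zeta$ by $o_P(1)$. Lemma 5.1 gives $\hat\varphi/\varphi\to1$ in probability. Integration by parts and the moment conditions on $G$ now yield
$$\bar X_t\hat\theta(t)=\theta(t)x_t-\varphi^\beta\int G'\zeta+o_P(\varphi^\beta).$$
Finally, $\bar X_t-x_t=O_P(\sigma)=o_P(\varphi^\beta)$. The variance has the stated form because $\int G'=0$. $\Box$

\medskip
The limit law does not involve the shape. It differs from the one stated in Theorem 4.3 of Prakasa Rao (2024), whose variance retains the non-stationary part of the covariance. The proof above shows that this part vanishes in the limit at every $t>0$.

\head{References:}
\begin{description}
\item Bardina, X. and Es-Sebaiy, K. 2011. An extension of bifractional Brownian motion, {\it Commun. Stoch. Anal.}, 5: 333-340.
\item B\'egyn, A. 2007. Asymptotic expansion and central limit theorem for quadratic variations of Gaussian processes, {\it Bernoulli}, 13: 712-753.
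\item Bogachev, V.I. 1998. {\it Gaussian Measures}, Providence, Amer. Math. Soc.
\item Bojdecki, T., Gorostiza, L.G. and Talarczyk, A. 2004. Sub-fractional Brownian motion and its relation to occupation times, {\it Statist. Probab. Lett.}, 69: 405-419.
\item Brouste, A. and Fukasawa, M. 2018. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, {\it Ann. Statist.}, 46: 2045-2061.
\item Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, {\it Ann. Math. Statist.}, 23: 493-507.
\item Dahlhaus, R. 1988. Small sample effects in time series analysis: a new asymptotic theory and a new estimate, {\it Ann. Statist.}, 16: 808-841.
\item Houdr\'e, C. and Villa, J. 2003. An example of infinite dimensional quasi-helix, {\it Contemp. Math.}, 336: 195-201.
\item Istas, J. and Lang, G. 1997. Quadratic variations and estimation of the local H\"older index of a Gaussian process, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 33: 407-436.
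\item Keddi, A., Madani, F. and Bouchentouf, A.A. 2020. Nonparametric estimation of trend function for stochastic differential equations driven by a bifractional Brownian motion, {\it Acta Univ. Sapientiae Math.}, 12: 128-145.
\item Kutoyants, Y.A. 1994. {\it Identification of Dynamical Systems with Small Noise}, Dordrecht, Kluwer.
\item Lei, P. and Nualart, D. 2009. A decomposition of the bifractional Brownian motion and some applications, {\it Statist. Probab. Lett.}, 79: 619-624.
\item Lifshits, M. and Volkova, K. 2015. Bifractional Brownian motion: existence and border cases, {\it ESAIM Probab. Stat.}, 19: 766-781; arXiv:1502.02217.
\item Marinucci, D. and Robinson, P.M. 1999. Alternative forms of fractional Brownian motion, {\it J. Statist. Plann. Inference}, 80: 111-122.
\item Mishra, M.N. and Prakasa Rao, B.L.S. 2011. Nonparametric estimation of linear multiplier for fractional diffusion processes, {\it Stochastic Anal. Appl.}, 29: 706-712.
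\item Prakasa Rao, B.L.S. 2021. Singularity for bifractional and trifractional Brownian motions based on their Hurst indices, arXiv:2105.07156.
\item Prakasa Rao, B.L.S. 2024. Nonparametric estimation of linear multiplier for processes driven by a bifractional Brownian motion, arXiv:2406.07889.
\item Shokrollahi, F. and Vahdati, S. 2026. Lamperti scaling for fractional Gaussian processes with non-stationary increments, arXiv:2601.02558.
\item van der Vaart, A.W. and Wellner, J.A. 1996. {\it Weak Convergence and Empirical Processes}, New York, Springer.
\item Wang, L., Brown, L.D., Cai, T.T. and Levine, M. 2008. Effect of mean on variance function estimation in nonparametric regression, {\it Ann. Statist.}, 36: 646-664.
\item Whittle, P. 1953. Estimation and information in stationary time series, {\it Ark. Mat.}, 2: 423-434.
\item Wu, W. and Peng, Q. 2026. Estimation of the self-similarity index of non-stationary increments self-similar processes via Lamperti transformations, arXiv:2602.21764.
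\end{description}

\end{document}
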